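# A Short Proof of the Iteration Bounds of a Trigonometric Kernel Method for the Cartesian $P_*(\kappa)$-SCLCP, with a Corrected Parameter Range

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the large- and small-update iteration bounds stated by Cai, Li, El Ghami, Steihaug and Wang for the Cartesian $P_*(\kappa)$-LCP over symmetric cones. An arithmetic-geometric mean inequality for eigenvalues reduces each step to one-variable calculus, without exponential convexity or derivatives of spectral functions. We assume that the kernel function has only one stationary point. This holds for every exponent $p$ when the parameter $u$ is at most $1/4$, but it fails in part of the original parameter range. Wherever it fails, we show that the original large-update theorem is false, and we prove the bounds under explicit restrictions on the input.

**Key words:** interior-point methods, linear complementarity problem, Cartesian $P_*(\kappa)$-property, Euclidean Jordan algebras, kernel function, polynomial complexity

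**Mathematics Subject Classification:** 90C33, 90C51

## 1 Introduction

Let $\mathcal V=\mathcal V_1\times\cdots\times\mathcal V_N$ be a product of simple Euclidean Jordan algebras (EJAs), with total rank $r$, identity $e$ and cone of squares $\mathcal K$. Given a linear map $\mathcal A:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, the linear complementarity problem over symmetric cones (SCLCP) asks for
$$x\in\mathcal K,\qquad s=\mathcal A(x)+q\in\mathcal K,\qquad x\circ s=0 .$$
Following Luo and Xiu [9], we assume that $\mathcal A$ has the Cartesian $P_*(\kappa)$-property for some $\kappa\ge0$:
$$\langle x,\mathcal A(x)\rangle+4\kappa\sum_{j=1}^N\max\{0,\langle x^{(j)},[\mathcal A(x)]^{(j)}\rangle\}\ge0,\qquad x\in\mathcal V. \tag{1.1}$$

Interior-point methods (IPMs) based on kernel functions were developed in [1, 11]. They were extended to the $P_*(\kappa)$-LCP in [7], to symmetric optimization in [15], and to the Cartesian SCLCP in [8, 16]. For the nonnegative orthant, a different method with a better dependence on large $\kappa$ has recently been given in [10].

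Cai, Li, El Ghami, Steihaug and Wang [3] introduced the kernel function
$$\psi(t)=\frac{t^2-1}{2}-\log t-\int_1^t\frac{u^2\tan^{2p}h(\xi)}{2p(\xi+2u)^2}\,d\xi,\qquad h(t)=\frac{\pi u(1-t)}{t+2u}, \tag{1.2}$$
for integers $p\ge2$ and $0<u\le u^*\approx0.4275$. Their main results [3, Theorems 5.9 and 5.12] are the bounds
$$O\Big((1+2\kappa)\,p^{\frac{2p+1}{2p}}r^{\frac{2p+1}{4p}}\log\frac r\varepsilon\Big)\quad\text{and}\quad O\Big((1+2\kappa)\sqrt r\log\frac r\varepsilon\Big) \tag{1.3}$$
for large-update methods and, with $p$ fixed, for small-update methods. For $p=\Theta(\log r)$ the first becomes $O((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon)$.

The proof in [3] follows the scheme of [8, 15, 16], which is the closest earlier work. It checks four differential inequalities for $\psi$ by a long case analysis and transfers exponential convexity to EJAs. It then estimates second derivatives of spectral functions through Peirce decompositions.

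In this paper we replace these steps by Lemma 2.2, which compares the new scaled iterate with the arithmetic mean of the scaled primal and dual points. This mean shares a Jordan frame with the old iterate, so its eigenvalues are explicit. Each new eigenvalue is at most the corresponding eigenvalue of the mean, and the total loss in their squares is known exactly. Two scalar estimates then give the decrease of the barrier function. The eigenvalue inequality is the EJA form of a matrix inequality of Bhatia and Kittaneh [2], and we prove it in full.

The parameter range in [3] needs a correction. We allow $0<u<1/2$ and call $(u,p)$ **admissible** if $t=1$ is the only stationary point of $\psi$. Every pair with $u\le1/4$ is admissible. So is every pair for which the inequality $\psi''>1$ asserted in [3, Lemma 3.4] is true. We prove the following.

- For every admissible pair the bounds (1.3) hold (Theorem 5.3 and its corollaries).
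- For every other pair, such as $u=2/5$, $p\ge11$, a large-update method can fail to terminate, whatever step sizes it uses (Proposition 5.6). For the pairs just named, a small-update method with our default step can fail too (Proposition 5.7).
- For all pairs the bounds hold under explicit restrictions on the starting point, the threshold and the update parameter (Proposition 5.8).

Section 2 contains the facts on EJAs and the comparison lemma. Section 3 treats the kernel function and Section 4 describes the algorithm. Section 5 proves the bounds and discusses the non-admissible pairs. Section 6 concludes.

## 2 Preliminaries

We write $\mathcal K_+$ for the interior of $\mathcal K$, and $z\preceq z'$ if $z'-z\in\mathcal K$. The eigenvalues $\lambda_1(z)\ge\dots\ge\lambda_r(z)$ form the vector $\lambda(z)$, and such vectors are compared componentwise. We use $\langle x,s\rangle=\operatorname{tr}(x\circ s)$, so that $\|z\|^2=\sum_i\lambda_i(z)^2$. Scalar functions act on $\mathcal V$ through the spectral decomposition. The quadratic representation is $P(z)x=2z\circ(z\circ x)-z^2\circ x$.

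The following standard facts are the only results that we quote. See [4] for (i), [14, Proposition 2.3] for (ii), [13, Proposition 21] for (iii), and [5] for (iv).

**Lemma 2.1.** *Let $x,s,y\in\mathcal K_+$ and $z,z'\in\mathcal V$.*

(i) *$P(z)$ is self-adjoint and maps $\mathcal K$ into $\mathcal K$. Moreover, $P(y)\mathcal K_+=\mathcal K_+$ and $P(y^t)=P(y)^t$ for real $t$.*

(ii) *If $z\preceq z'$, then $\lambda(z)\le\lambda(z')$.*

(iii) *$\lambda(P(x^{1/2})s)=\lambda(P(s^{1/2})x)$, and this vector is unchanged when $(x,s)$ is replaced by $(P(y)x,P(y^{-1})s)$.*

(iv) *The Nesterov–Todd point $w=P(s^{-1/2})(P(s^{1/2})x)^{1/2}\in\mathcal K_+$ satisfies $P(w)s=x$.*

Put $v(x,s):=P(w^{1/2})s=P(w^{-1/2})x$. By (i) and (iii),
$$\|v(x,s)\|^2=\langle x,s\rangle,\qquad \lambda(v(x,s))=\lambda(P(s^{1/2})w)=\lambda\big((P(s^{1/2})x)^{1/2}\big). \tag{2.1}$$
In particular, $\lambda(v(x,s))$ is invariant under the scaling in (iii).

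**Lemma 2.2.** *Let $m,z\in\mathcal V$ satisfy $\lambda_r(m)-\|z\|\ge\rho>0$. Then $m\pm z\in\mathcal K_+$, and $\nu:=\lambda(v(m+z,m-z))$ satisfies*
$$\rho\le\nu_i\le\lambda_i(m)\quad(1\le i\le r),\qquad\sum_{i=1}^r\big(\lambda_i(m)^2-\nu_i^2\big)=\|z\|^2 .$$

*Proof.* Both $x=m+z$ and $s=m-z$ are $\succeq\rho e$. Let $w$ be their Nesterov–Todd point. Since $P$ is a quadratic map, the parallelogram law gives
$$4m=2s+2P(w)s=P(e+w)s+P(e-w)s\succeq P(e+w)s .$$
Using Lemma 2.1, the inequality $(e+w)^2\succeq4w$ and (2.1), we get
$$4\lambda(m)\ge\lambda(P(e+w)s)=\lambda\big(P(s^{1/2})(e+w)^2\big)\ge4\lambda(P(s^{1/2})w)=4\nu .$$
Next, $\sum_i\nu_i^2=\langle x,s\rangle=\|m\|^2-\|z\|^2$, which is the stated identity. Its terms are nonnegative, so $\nu_i^2\ge\lambda_i(m)^2-\|z\|^2\ge\rho^2$. $\square$

## 3 The Parametric Kernel Function and its Properties

Throughout, $0<u<1/2$ and $p\ge2$ is an integer. We use the constants and functions of $t$
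$$a=2+\frac1u,\qquad\gamma=\frac{2p+1}{4p},\qquad c=\frac u{t+2u},\qquad y=\tan h(t),\qquad b=\frac{c^2y^{2p}}{2p}.$$
Thus $a>4$, $\frac12<\gamma\le\frac58$, $c\le\frac12$ and $b\ge0$. The function $h$ decreases from $\pi/2$ to $-\pi u$, with $h(1)=0$ and $h'=-\pi ac^2$. Hence
$$\psi'(t)=t-\frac1t-b,\qquad\psi''(t)=1+\frac1{t^2}+\frac{2b}{t+2u}+\pi ac^4y^{2p-1}(1+y^2). \tag{3.1}$$
On $(0,1]$ we have $y\ge0$, so $\psi'$ increases there from $-\infty$ to $0$. On $[1,\infty)$ we need only that, for some $\sigma\in(0,1]$,
$$\psi'(t)\ge\sigma(t-1),\qquad t\ge1. \tag{3.2}$$

**Lemma 3.1.** (i) *One has $\psi'(t)\ge t-1$ for $1\le t\le3$. If $u\le1/4$, this holds for all $t\ge1$, and so $(u,p)$ is admissible.*

(ii) *Every admissible pair satisfies (3.2) with a $\sigma$ that depends only on $u$.*

*Proof.* In both cases of (i), $|h(t)|\le\pi/4$. Thus $|y|\le1$ and $|y|\le\frac4\pi|h(t)|\le2(1-1/t)$. It follows that $b\le|y|/2\le1-1/t$, which proves (i).

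For an admissible pair, $\psi'(t)/(t-1)$ is continuous and positive on $[3,\infty)$. It tends to $1$ because $b$ is bounded there, so some $\sigma$ exists. If $u\le1/4$, take $\sigma=1$. If $u>1/4$, there is a $t>1$ with $|y|>1$, and at this point $\psi'(t)\to-\infty$ as $p\to\infty$. So only finitely many $p$ are admissible, and we take the smallest of their constants. $\square$

**Lemma 3.2.** *Assume (3.2). Then*
$$\frac\sigma2(t-1)^2\le\psi(t)\le\frac{\psi'(t)^2}{\sigma^2}\quad(t>0),\qquad\psi(t)\le(t-1)^2\quad(t\ge1).$$

*Proof.* For $t\ge1$, integrate $\sigma(t-1)\le\psi'(t)\le2(t-1)$, and use $t-1\le\psi'(t)/\sigma$. For $t\le1$ we have $-\psi'(t)\ge1-t$. Integration gives the lower bound, and monotonicity of $\psi'$ gives $\psi(t)\le(1-t)|\psi'(t)|\le\psi'(t)^2$. $\square$

Fix any constant $C\ge41a^{9/2}$, and put
$$M(\delta):=C\max\{1,p\delta\}^{2\gamma}.$$

**Lemma 3.3.** *Assume (3.2). Let $\delta>0$, and define $\rho\in(0,1)$ by $\psi'(\rho)=-4\delta$. Then*
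$$\psi''(t)\le M(\delta)\quad\text{and}\quad-\psi'(t)\le M(\delta)\,t,\qquad t\ge\rho .$$

*Proof.* For $t\ge1$ we have $\psi'(t)\ge0$, and hence $b\le t$. Since $y\le0$, (3.1) gives $\psi''(t)\le4$.

Let $\rho\le t\le1$ and $Y=(8a^2\max\{1,p\delta\})^{1/(2p)}\ge1$. From $b\le-\psi'(t)\le4\delta$ and $c\ge1/a$ we get $0\le y\le Y$. Since $|h'|\le a$, we have $\cos h(t)\le\frac\pi2-h(t)\le at$. Therefore $1/t\le a\sqrt{1+y^2}\le\sqrt2\,aY$, and
$$\psi''(t)\le1+2a^2Y^2+4a\delta+aY^{2p+1}\le3a^2Y^{2p+1},\qquad\frac{-\psi'(t)}t\le4\sqrt2\,a\delta Y\le Y^{2p+1}.$$
Finally, $3a^2Y^{2p+1}\le M(\delta)$ because $3a^2(8a^2)^{5/4}\le41a^{9/2}$. $\square$

## 4 Kernel Function-based IPMs for the Cartesian $P_*(\kappa)$-SCLCP

A pair $(x,s)$ is strictly feasible if $x,s\in\mathcal K_+$ and $s=\mathcal A(x)+q$. For such a pair, with Nesterov–Todd point $w$, and for $\mu>0$, put
$$v=\frac{v(x,s)}{\sqrt\mu},\qquad\Psi(v)=\sum_{i=1}^r\psi(\lambda_i(v)),\qquad\delta=\frac12\|\psi'(v)\| .$$
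With $\bar{\mathcal A}=P(w^{1/2})\mathcal AP(w^{1/2})$, the search direction is defined by
$$d_s=\bar{\mathcal A}(d_x),\qquad d_x+d_s=-\psi'(v), \tag{4.1}$$
$$\Delta x=\sqrt\mu\,P(w^{1/2})d_x,\qquad\Delta s=\sqrt\mu\,P(w^{-1/2})d_s=\mathcal A(\Delta x). \tag{4.2}$$

Property (1.1) enters only through the next estimate, which is well known (cf. [6, 17]).

**Lemma 4.1.** *If $d_s=\bar{\mathcal A}(d_x)$, then $\|d_x-d_s\|^2\le(1+4\kappa)\|d_x+d_s\|^2$. Consequently, (4.1) has a unique solution.*

*Proof.* The map $P(w^{1/2})$ is self-adjoint and preserves each $\mathcal V_j$, so $\bar{\mathcal A}$ also satisfies (1.1). Since $4\langle d_x^{(j)},d_s^{(j)}\rangle\le\|d_x^{(j)}+d_s^{(j)}\|^2$, we get $\langle d_x,d_s\rangle\ge-\kappa\|d_x+d_s\|^2$. This is equivalent to the stated inequality. In particular, $d_x+d_s=0$ forces $d_x=0$, so $I+\bar{\mathcal A}$ is invertible. $\square$

The algorithm of [3] is shown in Figure 1.

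> **Input:** $\tau\ge1$; $0<\theta<1$; a strictly feasible $(x^0,s^0)$ whose scaled point $v^0$ for $\mu^0=\langle x^0,s^0\rangle/r$ satisfies $\Psi(v^0)\le\tau$; an accuracy $0<\varepsilon<r\mu^0$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $r\mu\ge\varepsilon$, perform an *outer iteration*:
>
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(v)>\tau$, perform an *inner iteration*: solve (4.1)–(4.2), choose a step size $\alpha$, and set $(x,s):=(x+\alpha\Delta x,\,s+\alpha\Delta s)$.

Figure 1: The kernel function-based IPM

## 5 Analysis and Complexity of the Algorithms

In Sections 5.1–5.4 the pair $(u,p)$ is admissible, and $\sigma$ is a constant satisfying (3.2).

### 5.1 Growth of the barrier function in an outer iteration

One estimate serves for both large and small updates.

**Lemma 5.1.** *If $\Psi(v)\le\tau$, then*
$$\Psi\Big(\frac v{\sqrt{1-\theta}}\Big)\le\Psi_0:=\frac{4\tau/\sigma+2\theta^2r}{1-\theta}.$$

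*Proof.* Let $t$ be an eigenvalue of $v$ and $t'=t/\sqrt{1-\theta}$. If $t'\le1$, then $\psi(t')\le\psi(t)$. Otherwise Lemma 3.2 and $0\le1-\sqrt{1-\theta}\le\theta$ give
$$\psi(t')\le\frac{(t-\sqrt{1-\theta})^2}{1-\theta}\le\frac{2(t-1)^2+2\theta^2}{1-\theta}\le\frac{4\psi(t)/\sigma+2\theta^2}{1-\theta}.$$
The last expression bounds $\psi(t')$ in both cases. Now sum over the eigenvalues. $\square$

### 5.2 The default step size

As in [1], we take the reciprocal of a bound on $\psi''$, here adjusted for $\kappa$:
$$\tilde\alpha:=\frac1{(1+2\kappa)M(\delta)}. \tag{5.1}$$

When $\sigma=1$, in particular when $u\le1/4$ or $\psi''>1$, this includes the default step [3, (5.2)]. Indeed, Lemma 3.2 then gives $p\delta\ge\sqrt{\Psi(v)}>1$ in every inner iteration. Also, the constant used in [3] satisfies $C(u)\ge9\pi^2a^4+4\pi a^5\ge12\pi^{3/2}a^{9/2}>41a^{9/2}$, so we may take $C=C(u)$.

### 5.3 Decrease of the barrier function in an inner iteration

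**Theorem 5.2.** *Let $\delta>0$ and $0<\alpha\le\tilde\alpha$. Then the new iterate is strictly feasible, and its scaled point $v_+$ satisfies*
$$\Psi(v_+)\le\Psi(v)-\alpha\delta^2 .$$

*Proof.* Write $M=M(\delta)$, $v_i=\lambda_i(v)$ and $g_i=\psi'(v_i)$, so that $\sum_ig_i^2=4\delta^2$. As in the analysis of full-step methods [12, 17], we use the sum and the difference of the directions. Put
$$m=v-\frac\alpha2\psi'(v),\qquad z=\frac\alpha2(d_x-d_s).$$
Then $v+\alpha d_x=m+z$ and $v+\alpha d_s=m-z$. The eigenvalues of $m$ are the numbers $v_i-\alpha g_i/2$, in some order. By Lemma 4.1 and (5.1),
$$\frac{\alpha|g_i|}2\le\alpha\delta\le\frac\delta M,\qquad\|z\|\le\sqrt{1+4\kappa}\,\alpha\delta\le\frac\delta M. \tag{5.2}$$

Let $\rho$ be as in Lemma 3.3. Since $g_i\ge-2\delta>\psi'(\rho)$, we have $v_i>\rho$ and
$$2\delta\le g_i-\psi'(\rho)\le M(v_i-\rho).$$
With (5.2), this gives $\lambda_r(m)-\|z\|\ge\rho$, so Lemma 2.2 applies. The new iterate is
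$$\big(\sqrt\mu\,P(w^{1/2})(m+z),\ \sqrt\mu\,P(w^{-1/2})(m-z)\big).$$
It is therefore strictly feasible, and by scaling invariance $\lambda(v_+)$ is the vector $\nu$ of Lemma 2.2.

Since $-\psi'(t)\le Mt$ on $[\rho,\infty)$,
$$\Psi(v_+)-\Psi(m)=\sum_i\int_{\nu_i}^{\lambda_i(m)}\big(-\psi'(t)\big)\,dt\le\frac M2\sum_i\big(\lambda_i(m)^2-\nu_i^2\big)=\frac M2\|z\|^2 .$$
Since $\psi''\le M$ on $[\rho,\infty)$, Taylor's formula gives
$$\Psi(m)-\Psi(v)\le\sum_i\Big(-\frac\alpha2g_i^2+\frac{M\alpha^2}8g_i^2\Big)=-2\alpha\delta^2+\frac M2\alpha^2\delta^2 .$$
Adding these and using (5.2), we obtain
$$\Psi(v_+)-\Psi(v)\le-2\alpha\delta^2+(1+2\kappa)M\alpha^2\delta^2\le-\alpha\delta^2.\qquad\square$$

### 5.4 Iteration bounds for large- and small-update methods

The counting argument is that of Peng, Roos and Terlaky [11].

**Theorem 5.3.** *Let $(u,p)$ be admissible. With the step size (5.1), the algorithm stops after at most*
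$$\frac{4(1+2\kappa)Cp^{2\gamma}}{\sigma^2}\left(\frac{4\tau/\sigma+2\theta^2r}{1-\theta}\right)^{\gamma}\left\lceil\frac1\theta\log\frac{r\mu^0}\varepsilon\right\rceil \tag{5.3}$$
*inner iterations. The same holds for any strictly feasible steps that decrease $\Psi$ at least as much.*

*Proof.* Denote the first factor in (5.3) by $B$. At the start of an inner iteration $\Psi=\Psi(v)>1$, and Lemma 3.2 gives $\delta\ge\sigma\sqrt\Psi/2$. Hence $\max\{1,p\delta\}\le p\delta/\sigma$. By Theorem 5.2, $\Psi$ decreases by at least
$$\tilde\alpha\delta^2\ge\frac{\sigma^{2\gamma}\delta^{2-2\gamma}}{(1+2\kappa)Cp^{2\gamma}}\ge\frac{\sigma^2(\Psi/4)^{1-\gamma}}{(1+2\kappa)Cp^{2\gamma}}\ge\frac2B\Psi^{1-\gamma}.$$
By concavity of $t^\gamma$, the nonnegative quantity $\Psi^\gamma$ decreases by at least $2\gamma/B\ge1/B$. By Lemma 5.1, each outer iteration thus contains at most $B\Psi_0^\gamma$ inner iterations. Since $\log(1-\theta)<-\theta$, the last factor in (5.3) bounds the number of outer iterations. $\square$

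At termination, Lemma 3.2 gives $\langle x,s\rangle=\mu\|v\|^2\le\mu(2r+4\tau/\sigma)$, which is $O(\varepsilon)$ when $\tau=O(r)$.

To put (5.3) in the form (1.3), we use the customary normalization $\mu^0=1$ and let $\varepsilon\le r/2$. Both $C$ and, by Lemma 3.1, $\sigma$ can be chosen to depend on $u$ alone.

**Corollary 5.4** (large updates). *Let $(u,p)$ be admissible, let $\theta\in(0,1)$ be constant, and let $\tau=O(r)$. Then the number of iterations is*
$$O\Big((1+2\kappa)\,p^{\frac{2p+1}{2p}}r^{\frac{2p+1}{4p}}\log\frac r\varepsilon\Big),$$
*with an implied constant independent of $p$. For fixed $u\le1/4$ and $p=\Theta(\log r)$, it is $O((1+2\kappa)\sqrt r\log r\log\frac r\varepsilon)$.*

*Proof.* Here $\Psi_0=O(r)$. For the last claim, every $p$ is admissible, $p^{1/(2p)}\le2$, and $r^{1/(4p)}=O(1)$. $\square$

**Corollary 5.5** (small updates). *Let $(u,p)$ be fixed and admissible, let $\theta=\Theta(1/\sqrt r)$ be bounded away from $1$, and let $\tau=O(1)$. Then the number of iterations is $O((1+2\kappa)\sqrt r\log\frac r\varepsilon)$.*

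*Proof.* Here $\Psi_0=O(1)$ and $1/\theta=O(\sqrt r)$. $\square$

### 5.5 Non-admissible parameters

The proof of the bounds is now complete. This subsection explains why a hypothesis on $(u,p)$ is needed, and what remains true without it.

For $u=2/5$ and $t=10$ we have $h(t)=-\pi/3$ and $c=1/27$. Thus
$$\psi'(10)=9.9-\frac{3^p}{1458\,p}<0\qquad\text{for }p\ge11 .$$
These pairs lie in the range of [3] but are not admissible. In particular, they violate [3, Lemma 3.4]. The error there is the extraction of the factor $\tan^{2p}h(t)$ in Situation 4-a.2.2.

For a non-admissible pair, let $t_1$ be the smallest zero of $\psi'$ in $(1,\infty)$. Lemma 3.1(i) gives $t_1>3$ and $\psi(t_1)>\psi(3)\ge2$. Consider the monotone problem
$$\mathcal V=\mathbf R^r,\qquad\mathcal A=I,\qquad q=0. \tag{5.4}$$
Here $x=s$ and $w=e$, and an inner iteration replaces $v$ by $v-\frac\alpha2\psi'(v)$.

**Proposition 5.6.** *Let $(u,p)$ be non-admissible. On (5.4), with $x^0=s^0=e$, $\tau=r$ and the constant $\theta=1-t_1^{-2}$, the algorithm does not terminate for any choice of step sizes.*

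*Proof.* After the first update, $v=t_1e$. Then $\Psi(v)>2r>\tau$, while the search direction is zero. $\square$

The next two proofs use one observation. In an inner iteration with step (5.1),
$$0<v_i\le3\quad\Longrightarrow\quad0<v_i-\frac{\tilde\alpha}2\psi'(v_i)\le\max\{v_i,2\}. \tag{5.5}$$
Indeed, the displacement has the sign of $1-v_i$, and its size is at most $\delta/M(\delta)<1$.

**Proposition 5.7.** *Let $(u,p)$ be non-admissible with $\psi''(t_1)<0$, as is the case for $u=2/5$, $p\ge11$. For all large $r$, there is an input for (5.4) with $\theta=\Theta(1/\sqrt r)$ and $\tau=O(1)$ on which the algorithm with step (5.1) does not terminate.*

*Proof.* Let $\theta=k/\sqrt r$ and $x^0=s^0=(t_1\sqrt{1-\theta},\xi,\dots,\xi)$, where $\xi>0$ is chosen so that $\mu^0=1$. Then $\xi=1-(t_1^2-1+o(1))/(2r)$. Since $\psi''(1)=2$, Taylor's formula gives
$$\Psi(v^0)=\psi(t_1)+\frac1r\Big(\frac{k^2t_1^2\psi''(t_1)}8+\frac{(t_1^2-1)^2}4+o(1)\Big).$$
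Fix $k$ large. For large $r$, the threshold $\tau:=\Psi(v^0)$ satisfies $1<\tau<\psi(t_1)$. After the first update, the first coordinate of $v$ equals $t_1$ and never moves. The other coordinates stay in $(0,2]$ by (5.5), and $\psi\ge0$ there. So $\Psi(v)\ge\psi(t_1)>\tau$ forever.

For $u=2/5$ and $p\ge11$ we have $a=9/2$ and $3<t_1<10$. At $t_1$, therefore, $b=t_1-1/t_1$, $c>1/27$ and $cb>1/4$. Using $y+1/y\le-2$ in (3.1), we get
$$\psi''(t_1)\le4-4\pi apc^2b<4-\frac{11\pi}6<0.\qquad\square$$

**Proposition 5.8.** *Let $0<u<1/2$ and $p\ge2$ be arbitrary. Suppose that $\lambda_1(v^0)\le3$ and $1+\sqrt{2\tau}\le3\sqrt{1-\theta}$. Then the algorithm with step (5.1) obeys the bound (5.3) with $\sigma=1$.*

*Proof.* By Lemma 3.1(i), the proofs of Lemmas 3.2 and 3.3 are valid for $t\le3$ with $\sigma=1$. So it suffices to check, by induction, that no eigenvalue in Sections 5.1–5.4 exceeds $3$.

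Before an update, $\Psi(v)\le\tau$ and Lemma 3.2 give $\lambda_1(v)\le1+\sqrt{2\tau}$. Hence $\lambda_1(v)\le3$ after the update. In an inner iteration, (5.5) gives $\lambda_1(m)\le3$, and Lemma 2.2 gives $\lambda_1(v_+)\le\lambda_1(m)$. $\square$

The condition on $\tau$ and $\theta$ holds for $\tau=1$ and every $\theta\le1/3$. Thus, from a starting point with $\lambda_1(v^0)\le3$ and $\Psi(v^0)\le1$, the choices $\theta=1/3$ and $\theta=1/(3\sqrt r)$ give the two bounds (1.3) on the whole parameter range of [3]. This includes the large-update bound for $p=\Theta(\log r)$.

## 6 Conclusions and Remarks

We have proved the iteration bounds of [3] for every kernel function (1.2) with a single stationary point. These are exactly the parameters for which the large-update theorem holds without further restrictions. For the other parameters, the bounds hold under the conditions of Proposition 5.8. We have not decided whether the unrestricted small-update bound holds in the degenerate non-admissible case $\psi''(t_1)=0$.

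The proof of Theorem 5.2 uses only the monotonicity of $\psi'$ on $(0,1]$ and the two inequalities of Lemma 3.3. It therefore applies to any other kernel function for which such inequalities are available, whether or not that function is exponentially convex.
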